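# Long-run distributionally robust control of systems with uncertain dynamics: an exact convex characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closed-loop version of the data-driven ambiguity model of Micheli, Summers and Lygeros. The state is measured, and its next value may follow any distribution in a 1-Wasserstein ball. The center is given by a controllable linear model and its residuals, and the radius grows with the distance of the state and input from the data. The cost and the Conditional Value-at-Risk constraints are convex piecewise affine and are evaluated on the time-averaged closed-loop distribution.

We determine which worst-case guarantees a causal stabilizing controller can give, allowing nonlinear, randomized and adaptive controllers. Up to an error $O(1/M)$, they form the feasible set of a convex program with memory $M$. For 1-norms this is a linear program, of size exponential in $M$. Every feasible point is attained by an explicit controller that transports the observed disturbances onto the residuals online. We also obtain a necessary and sufficient condition for stabilizability in the mean. In an example, static feedback and time-invariant affine controllers are worse than the optimum by an arbitrarily large factor.

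## I. Introduction

A controller designed from a short data record has an inexact model, and it knows the disturbance only through the residuals of that model. Min-max Model Predictive Control (MPC) [2] protects against bounded uncertainty but ignores its distribution. Distributionally robust control instead guards against every distribution in an ambiguity set.

Most closed-loop results of this kind assume known dynamics. They cover moment ambiguity with Conditional Value-at-Risk (CVaR) constraints [3], dynamic programming with a fixed Wasserstein radius [4], infinite-horizon design over linear policies [5], and closed-loop properties of distributionally robust MPC [6], [7]. Affine policies are known to be optimal for certain costs and ambiguity sets [8], [9].

Micheli, Summers and Lygeros [1] placed the model error and the disturbance in a single Wasserstein ball, whose radius depends on the decision. They certified one open-loop plan and left stability and recursive feasibility open. Later work applied the construction to data-driven predictive control [10] and to linear feedback over a finite horizon, through a small-gain upper bound [11]. We know of no result that identifies how much model error this description tolerates in closed loop, or the best constrained performance over all controllers.

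We answer both questions for the one-step ambiguity set of [1], with measured state, a controllable model, convex piecewise affine criteria and time-averaged constraints.

- **Exact solution (Theorem 10).** The achievable guarantees are, up to closure, those of a sequence of convex programs. Each program separates into a stochastic control problem driven by the residuals and a deterministic impulse-rejection problem. The two are coupled only through the transport budget and the sums of their costs.
- **An explicit controller (Algorithm 1).** It labels each disturbance with a residual, using one running price per criterion. Its online problems are feasible for every disturbance, however large.
- **The stability margin (Theorem 12).** Stabilization is possible if and only if the model-error bound times a deterministic impulse gain is below one. For Euclidean norms, a semidefinite program approximates the $M$-step gain within a factor $2\sqrt{\log 2M}$, in every dimension.

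The main obstacle is that the controller sees a disturbance but does not know how it was coupled to the residuals, while the cost and each constraint have different worst cases. We show that one coupling, built online, serves all of them with no asymptotic loss.

Several ingredients are borrowed. The price update is a virtual-queue argument in the tradition of Blackwell [12], [13], and resembles stochastic dual ascent for optimal transport [14]. Superposition of finite impulse responses is used in system level synthesis [15]. Our lower bound is a dynamic version of the escaping-mass distributions of [16]. The margin is an analogue of the $\ell_1$ small-gain theorem [17], and its approximation follows Maurey's extension argument [18].

We do not treat constraints at each individual time or hard input bounds. Our controller is not the receding-horizon law of [1].

*Outline:* Section II states the problem. Section III constructs the program and the controller and proves their optimality. Section IV solves an example in closed form, and Section V concludes.

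*Notation:* We fix arbitrary norms $\|\cdot\|$ on $\mathbb R^n$ and $\mathbb R^{n+m}$, and use the same symbol for the induced matrix norm. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The state and input parts of $z\in\mathbb R^{n+m}$ are $z^x$ and $z^u$. We write $(a)_+=\max\{a,0\}$, and $\delta_x$ for the point mass at $x$. Constants $C$ may change between lines, but never depend on the plant or on time.

## II. Problem formulation

Consider a system with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$ and fixed initial state $x_0$. Put $z_k=(x_k,u_k)$. We are given a model $\hat L=[\hat A\ \hat B]$ and $N$ recorded transitions $(z^i,y^i)$, with residuals $\hat\xi^i=y^i-\hat Lz^i$. For a one-step prediction, the center and radius of [1] are

$$
\hat{\mathbb P}(z)=\frac1N\sum_{i=1}^N\delta_{\hat Lz+\hat\xi^i},\qquad 
\varepsilon(z)=\frac{\varepsilon_1}{N}\sum_{i=1}^N\|z-z^i\|+\varepsilon_2 .
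$$

**Assumption 1.** We have $\varepsilon_1\ge0$ and $\varepsilon_2>0$. There is a gain $F$ such that $A_F=\hat A+\hat BF$ satisfies $A_F^n=0$.

Such a gain exists whenever $(\hat A,\hat B)$ is controllable.

### A. The ambiguity set in closed loop

The 1-Wasserstein distance $d_W$ between two distributions is the minimum of $\mathbb E\|y-y'\|$ over their couplings.

**Definition 2 (Plants and controllers).** A *plant* $\mathbb Q$ specifies the distribution $\mathbb Q_k$ of $x_{k+1}$ given $\mathcal F_k=\sigma(z_0,\dots,z_k)$, subject to

$$
d_W\big(\mathbb Q_k,\hat{\mathbb P}(z_k)\big)\le\varepsilon(z_k).
$$

A *controller* $\pi$ chooses $u_k$ as a measurable, possibly randomized, function of $(z_0,\dots,z_{k-1},x_k)$. It is *stabilizing* if $\sup_{\mathbb Q}\sup_k\mathbb E\|z_k\|<\infty$.

Suppose that the true system is $x_{k+1}=\bar Lz_k+\xi_k$, with i.i.d. $\xi_k\sim\mathbb P_\xi$, and that

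$$
\|\bar L-\hat L\|\le\varepsilon_1,\qquad d_W\Big(\mathbb P_\xi,\frac1N\sum_i\delta_{y^i-\bar Lz^i}\Big)\le\varepsilon_2. \tag{1}
$$

The $i$-th atom of $\hat{\mathbb P}(z)$ differs from $\bar Lz+(y^i-\bar Lz^i)$ by $(\hat L-\bar L)(z-z^i)$. The true system is therefore a plant. This is the argument of [1], where the probability of (1) is also bounded. Definition 2 additionally admits nonlinear and time-varying errors.

### B. The long-run control problem

We consider criteria $g_0,\dots,g_\ell$ with levels $\beta_0,\dots,\beta_\ell$.

**Assumption 3.** The first criterion is $g_0(z)=\|z\|$. For $j\ge1$, $g_j(z)=\max_l(a_{jl}z+b_{jl})$ with finitely many pieces. The cost $g_1$ is nonnegative and $\beta_0=\beta_1=1$. The constraints $g_2,\dots,g_\ell$ have $\beta_j\in(0,1)$.

For a distribution $\nu$, define

$$
\mathrm{CVaR}_j(\nu)=\min_{t\in\mathbb R}\int f_{j,t}\,d\nu,\qquad f_{j,t}(z)=\beta_j^{-1}\big(g_j(z)+t\big)_+-t .
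$$

We use the same notation for a random vector with distribution $\nu$. For $j=0,1$ this is the mean of $g_j$, and we always take $t=0$. For $j\ge2$ the minimizers remain bounded when $\int\|z\|\,d\nu$ does.

Let $\phi_0(z)=\|z\|$ and $\phi_j(z)=\beta_j^{-1}(\max_la_{jl}z)_+$ for $j\ge1$. Let $(f,\phi)$ be either $(f_{j,t},\phi_j)$ or $(\varepsilon,\varepsilon_1\|\cdot\|)$. Then $f$ is convex and Lipschitz, $\phi$ is nonnegative and sublinear, and

$$
f(z+z')\le f(z)+\phi(z'),\qquad |f(z)-\phi(z)|\le C, \tag{2}
$$

uniformly for $t$ in bounded sets.

Let $\nu_K$ be the average of the distributions of $z_0,\dots,z_{K-1}$. The guarantees of a controller are

$$
R_j(\pi)=\limsup_{K\to\infty}\ \sup_{\mathbb Q}\ \mathrm{CVaR}_j(\nu_K).
$$

We want to determine the set

$$
\mathcal A=\{r\in\mathbb R^{\ell+1}:\ \text{some stabilizing }\pi\text{ has }R_j(\pi)\le r_j\text{ for all }j\}
$$

and the optimal constrained cost

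$$
J^*=\inf\{r_1:\ r\in\mathcal A,\ r_j\le0\text{ for }j\ge2\}.
$$

Assumptions 1 and 3 are in force from now on.

## III. Main results

### A. The convex program

Fix a memory $M\ge n$. Let $\omega$ denote a word in $\Omega=\{1,\dots,N\}^M$, and let $\omega i$ be the word obtained by dropping its oldest letter and appending $i$. Expectations of functions on $\Omega$ refer to the uniform distribution.

A *response* to $d\in\mathbb R^n$ is a sequence $\zeta=(\zeta_0,\dots,\zeta_{M-1})$ in $\mathbb R^{n+m}$ with

$$
\zeta_0^x=d,\qquad \zeta_{s+1}^x=\hat L\zeta_s,\qquad \hat L\zeta_{M-1}=0 .
$$

Denote the set of responses by $\mathcal Z_M(d)$. Put $|\zeta|=\sum_s\|\zeta_s\|$ and $\Phi_j(\zeta)=\sum_s\phi_j(\zeta_s)$. Let $\mathcal D$ be the set of extreme points of the unit ball of $\mathbb R^n$.

**Definition 4.** The set $\mathcal R_M$ consists of all $r$ for which there are a table $\bar z:\Omega\to\mathbb R^{n+m}$ and pairs $(\tau_d,\zeta^d)$, $d\in\mathcal D$, such that for all $\omega,i,d,j$,

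$$
\bar z^x(\omega i)=\hat L\bar z(\omega)+\hat\xi^i, \tag{3a}
$$

$$
\zeta^d\in\mathcal Z_M(\tau_dd),\qquad \mathbb E\,\varepsilon(\bar z)+\varepsilon_1|\zeta^d|\le\tau_d, \tag{3b}
$$

$$
\mathrm{CVaR}_j(\bar z)+\Phi_j(\zeta^d)\le r_j. \tag{3c}
$$

Constraint (3a) describes a stationary policy for the model driven by the residuals. In (3b), $\tau_d$ is the transport budget available to the plant. It consists of the nominal radius plus the extra radius generated by the response itself.

The constraints are jointly convex, and $\mathcal R_M\subseteq\mathcal R_{M+1}$. For 1-norms, $\mathcal D$ has $2n$ elements and (3) is a linear program with $N^M$ table entries.

### B. A controller based on online transport

Fix a solution of (3), and put

$$
\bar\varepsilon=\mathbb E\,\varepsilon(\bar z)>0,\qquad \lambda_j=\big(r_j-\mathrm{CVaR}_j(\bar z)\big)/\bar\varepsilon\ \ge 0 .
$$

**Lemma 5.** For every $d\in\mathbb R^n$ there is $\chi(d)\in\mathcal Z_M(d)$ with

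$$
\Phi_j(\chi(d))+\lambda_j\varepsilon_1|\chi(d)|\le\lambda_j\|d\|,\qquad j=0,\dots,\ell. \tag{4}
$$

In particular, $\lambda_0>0$ and $|\chi(d)|\le\Gamma\|d\|$, where $\Gamma=\lambda_0/(1+\lambda_0\varepsilon_1)$ satisfies $\varepsilon_1\Gamma<1$.

*Proof.* For $d\in\mathcal D$ take $\chi=\zeta^d/\tau_d$. By (3c) and (3b),

$$
\Phi_j(\chi)\le\lambda_j\bar\varepsilon/\tau_d\le\lambda_j(1-\varepsilon_1|\chi|).
$$

Any $d$ equals $\|d\|$ times a convex combination of points of $\mathcal D$. The same combination of their responses satisfies (4), by sublinearity. The last assertion is the case $j=0$. ∎

We select the solution of (4) of least Euclidean norm, which is a Borel function of $d$. The proof also works if $\mathcal D$ is replaced by the vertices of a polytope containing the unit ball. This gives a finite, possibly conservative, program for non-polyhedral norms.

Let $t_j$ attain the minimum in $\mathrm{CVaR}_j(\bar z)$, and write $f_j=f_{j,t_j}$. Define $c:\Omega\to\mathbb R^{\ell+1}$ by

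$$
c_j(\omega)=f_j(\bar z(\omega))+\lambda_j\varepsilon(\bar z(\omega))-r_j .
$$

This function has mean zero. With $(\mathsf Pc)(\omega)=\frac1N\sum_ic(\omega i)$, we therefore have $\mathsf P^Mc=0$. Hence $\Psi=\sum_{s<M}\mathsf P^sc$ satisfies $\Psi-\mathsf P\Psi=c$. The vectors

$$
\Delta(\omega,i)=\Psi(\omega i)-(\mathsf P\Psi)(\omega)
$$

average to zero over $i$.

**Algorithm 1.** Choose any $\omega_0$. Set $q_0=0$, $d_{-1}=x_0-\bar z^x(\omega_0)$, $d_k=0$ for $k<-1$, and $\eta_k=(k+1)^{-1/2}$. At each time $k\ge0$:

1. Apply $u_k=\bar z^u(\omega_k)+\sum_{s<M}\chi^u_s(d_{k-1-s})$.
2. Measure $x_{k+1}$ and compute $w_k=x_{k+1}-\hat Lz_k$.
3. Choose the smallest label $i_k$ that minimizes $\|w_k-\hat\xi^i\|+\eta_k\,q_k^\top\Delta(\omega_k,i)$.
4. Set $d_k=w_k-\hat\xi^{i_k}$, $\ \omega_{k+1}=\omega_ki_k$ and $q_{k+1}=q_k+\Delta(\omega_k,i_k)$.

By Lemma 5 the algorithm never becomes infeasible. Induction using (3a) gives

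$$
z_k=\bar z_k+\sum_{s<M}\chi_s(d_{k-1-s}),\qquad \bar z_k=\bar z(\omega_k). \tag{5}
$$

**Lemma 6.** Suppose that a controller produces the decomposition in (5) for some uniformly bounded sequence $\bar z_k$, with $d_{-1}$ fixed. Suppose that $\|d_k-w_k\|\le C$ for $k\ge0$, and that $|\chi(d)|\le\Gamma\|d\|$ with $\varepsilon_1\Gamma<1$. Then the controller is stabilizing.

*Proof.* Put

$$
a_k=\sum_{s<M}\|\chi_s(d_{k-1-s})\|,\qquad W_k=\sum_{l<k}\ \sum_{s=k-1-l}^{M-1}\|\chi_s(d_l)\| .
$$

Then $W_{k+1}=W_k-a_k+|\chi(d_k)|$ and $a_k\le W_k\le\sum_{s<M}a_{k+s}$. Every plant satisfies

$$
\mathbb E[\|d_k\|\mid\mathcal F_k]\le\varepsilon(z_k)+C\le\varepsilon_1a_k+C .
$$

Thus all these variables are integrable, and

$$
\mathbb EW_{k+1}\le\mathbb EW_k-(1-\varepsilon_1\Gamma)\,\mathbb Ea_k+C .
$$

Summing $M$ consecutive inequalities yields $\mathbb EW_{k+M}\le\varepsilon_1\Gamma\,\mathbb EW_k+C$. So $\mathbb EW_k$ is uniformly bounded, and $\|z_k\|\le C+W_k$. ∎

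**Lemma 7.** Algorithm 1 is stabilizing. For every plant and every $K\ge1$,

$$
\mathrm{CVaR}_j(\nu_K)\le r_j+\begin{cases}CK^{-1/2},&\lambda_j>0,\\ CK^{-1/4},&\lambda_j=0.\end{cases}
$$

*Proof.* Stability follows from Lemmas 5 and 6.

Let $Y_k$ be the minimum value in step 3. Conditionally on $\mathcal F_k$, couple $w_k$ with a uniform index $I$ so that $\mathbb E\|w_k-\hat\xi^I\|\le\varepsilon(z_k)$. The controller does not know this coupling, but $Y_k$ is at most the value of the label $I$. Since $\Delta(\omega_k,I)$ has mean zero,

$$
\mathbb E[Y_k\mid\mathcal F_k]\le\varepsilon(z_k).
$$

Since $\eta_k$ decreases and $\Delta$ is bounded,

$$
\|d_k\|+\tfrac{\eta_{k+1}}2\|q_{k+1}\|_2^2-\tfrac{\eta_k}2\|q_k\|_2^2\le Y_k+C\eta_k .
$$

Define the martingale $\Xi_K=\sum_{k<K}(Y_k-\mathbb E[Y_k\mid\mathcal F_k])$. Summation gives

$$
\sum_{k=0}^{K-1}\|d_k\|+\tfrac{\eta_K}2\|q_K\|_2^2\le\sum_{k<K}\varepsilon(z_k)+\Xi_K+C\sqrt K. \tag{6}
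$$

The identity $\Psi-\mathsf P\Psi=c$ gives $\sum_{k<K}c(\omega_k)=q_K+\Psi(\omega_0)-\Psi(\omega_K)$. Apply (2) to the decomposition (5), and then use (4) for each $d_k$:

$$
\sum_{k<K}\big[f_j(z_k)+\lambda_j\varepsilon(z_k)\big]\le Kr_j+q_{K,j}+\lambda_j\sum_{k=0}^{K-1}\|d_k\|+C .
$$

When (6) is inserted, the radius terms cancel:

$$
\sum_{k<K}f_j(z_k)\le Kr_j+q_{K,j}-\tfrac{\lambda_j\eta_K}{2}\|q_K\|_2^2+\lambda_j\Xi_K+C\sqrt K. \tag{7}
$$

If $\lambda_j>0$, the two terms containing $q_K$ sum to at most $1/(2\lambda_j\eta_K)\le C\sqrt K$. If $\lambda_j=0$, stability and (6) give $\mathbb E\|q_K\|_2^2\le CK^{3/2}$. Take expectations and use $\mathrm{CVaR}_j(\nu_K)\le\int f_j\,d\nu_K$. ∎

### C. A lower bound for all controllers

Fix $\|d\|=1$ and a horizon $K$, and put $p=K^{-2}$. Consider

$$
x_{k+1}=\hat Lz_k+\hat\xi^{i_k}+b_k\,\frac{\varepsilon(z_k)}p\,d, \tag{8}
$$

where the $i_k$ are uniform labels, the $b_k$ are Bernoulli$(p)$, and all are independent. The expected length of the last term is $\varepsilon(z_k)$, so (8) is a plant.

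Let $z^\circ_k$ be the run with every $b_k$ set to zero, using the same labels and the same controller randomization. Let $\nu_K^\circ$ be its averaged distribution. This nominal run does not depend on $d$ or $p$.

For the plant (8), define the events $\mathcal B_{l,s}=\{b_l=1,\ b_{l+1}=\dots=b_{l+s}=0\}$ and the vectors

$$
m_{l,s}=\mathbb E[z_{l+1+s}\mathbf 1_{\mathcal B_{l,s}}],\qquad \zeta_s^K=\frac1K\sum_{l=0}^{K-2-s}m_{l,s}.
$$

Thus $\zeta_s^K$ is the average contribution of the times at which the latest shock is $s$ steps old.

**Lemma 8.** Let the controller be stabilizing. Up to errors $O(1/K)$,

$$
(\zeta_0^K)^x=d\int\varepsilon\,d\nu_K,\qquad (\zeta_{s+1}^K)^x=\hat L\zeta_s^K. \tag{9}
$$

For each pair $(f,\phi)$ in (2), uniformly for bounded $t$,

$$
\int f\,d\nu_K\ge\int f\,d\nu_K^\circ+\sum_{s\ge0}\phi(\zeta_s^K)-O(1/K). \tag{10}
$$

*Proof.* Let $\bar\xi$ be the mean residual. By independence,

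$$
m_{l,0}^x=p(\hat L\,\mathbb Ez_l+\bar\xi)+d\,\mathbb E\varepsilon(z_l),\qquad 
m_{l,s+1}^x=(1-p)\big(\hat Lm_{l,s}+\Pr(\mathcal B_{l,s})\bar\xi\big).
$$

Stability bounds $\mathbb E\|z_l\|$ and $\|m_{l,s}\|$ uniformly, and $\Pr(\mathcal B_{l,s})\le p$. Averaging over $l$ gives (9).

For $k<K$, the event that no shock precedes time $k$ has probability at least $1-1/K$. It is independent of $z^\circ_k$, and on it $z_k=z_k^\circ$. Its complement is the disjoint union of the events $\mathcal B_{l,k-1-l}$, $0\le l<k$. On these events use $f\ge\phi-C$ and Jensen's inequality to obtain

$$
\mathbb Ef(z_k)\ge\mathbb Ef(z_k^\circ)+\sum_{l<k}\phi(m_{l,k-1-l})-O(1/K).
$$

Average over $k$ and use the sublinearity of $\phi$. ∎

The controller cannot detect $d$ before a shock occurs. It must therefore use one nominal behavior for every direction, just as (3) uses one table.

**Lemma 9.** If $r\in\mathcal A$, then $r+(C/M)\mathbf 1\in\mathcal R_M$ for all $M\ge M_0$. The constants $C$ and $M_0$ depend only on the problem data and an upper bound on $r_0$.

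*Proof.* Fix a stabilizing controller with $R_j\le r_j$, and a memory $M>n$.

*Step 1: nominal tables.* For $0\le s\le M$, condition $z^\circ_k$ on the event that $(i_{k-s},\dots,i_{k-1})$ are the last $s$ letters of $\omega$. Let $y_s^K(\omega)$ be the average of these conditional expectations over $M\le k<K$.

By stability, these finitely many vectors are bounded in $K$. Choose a subsequence along which they converge to $y_s(\omega)$. Since $i_k$ is independent of $z_k^\circ$ and of the earlier labels,

$$
y_{s+1}^x(\omega i)=\hat Ly_s(\omega)+\hat\xi^i,\qquad s<M. \tag{11}
$$

Jensen's inequality gives $\mathbb Ef(y_s^K)\le\int f\,d\nu_K^\circ+O(1/K)$ for the functions $f$ in (2).

*Step 2: responses.* Fix $d\in\mathcal D$ and consider the plants (8). Pass to a further subsequence along which $\int\varepsilon\,d\nu_K\to\tau$, each $\zeta_s^K\to\zeta_s$, and the minimizers in $\mathrm{CVaR}_j(\nu_K)$ converge. This does not change the tables $y_s$.

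By (9), $\zeta$ is an infinite trajectory of the model with $\zeta_0^x=\tau d$. Take limits in (10), using Fatou's lemma for the nonnegative sum. For every $s\le M$ this gives

$$
\mathbb E\varepsilon(y_s)+\varepsilon_1|\zeta|\le\tau,\qquad \mathrm{CVaR}_j(y_s)+\Phi_j(\zeta)\le r_j, \tag{12}
$$

where $|\zeta|$ and $\Phi_j(\zeta)$ are now infinite sums. The case $j=0$ gives $\mathbb E\|y_s\|+|\zeta|\le r_0$. From here on, constants depend on the controller only through $r_0$.

*Step 3: an exact table.* Put $M'=M-n$ and $\tilde y=\frac1{M'}\sum_{s<M'}y_s$. By convexity, (12) holds with $\tilde y$ in place of $y_s$. By (11),

$$
\hat L\tilde y(\omega)+\hat\xi^i=\tilde y^x(\omega i)+\rho(\omega i),\qquad \rho=(y_{M'}^x-y_0^x)/M' .
$$

The function $\rho$ depends only on the last $M'$ letters, and $\mathbb E\|\rho\|\le C/M$. Let $\omega^{-l}$ be $\omega$ with its $l$ newest letters removed, and set

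$$
e(\omega)=\sum_{l<n}A_F^l\,\rho(\omega^{-l}),\qquad \bar z=\tilde y+(e,Fe).
$$

Since $A_F^n=0$, we have $e(\omega i)=A_Fe(\omega)+\rho(\omega i)$. Thus $\bar z$ satisfies (3a). It is independent of $d$, and $\mathbb E\|\bar z-\tilde y\|\le C/M$. Replacing $\tilde y$ by $\bar z$ changes $\mathbb E\varepsilon$ and each $\mathrm{CVaR}_j$ by at most $C/M$.

*Step 4: finite responses.* Some $s^*<M'$ satisfies $\|\zeta_{s^*}\|\le r_0/M'$. Follow $\zeta$ until $s^*$, and from then on apply $u=Fx$. This gives $\zeta'\in\mathcal Z_M(\tau d)$ with $\Phi_j(\zeta')\le\Phi_j(\zeta)+C/M$ for every $j$, including $j=0$.

Put $a=\mathbb E\varepsilon(\tilde y)\ge\varepsilon_2$. Then

$$
\tau-\varepsilon_1|\zeta'|\ge a-C/M,\qquad \mathbb E\varepsilon(\bar z)\le a+C/M .
$$

For large $M$, the factor $\theta=(a+C/M)/(a-C/M)$ is $1+O(1/M)$, and $(\tau_d,\zeta^d)=(\theta\tau,\theta\zeta')$ satisfies (3b). Since $\Phi_j(\zeta')\le C$, it also satisfies (3c) with $r_j+C/M$. ∎

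### D. Exactness and the stability margin

Let $J_M=\inf\{r_1:\ r\in\mathcal R_M,\ r_j\le0\text{ for }j\ge2\}$.

**Theorem 10.** Under Assumptions 1 and 3:

1. Every $r\in\mathcal R_M$ belongs to $\mathcal A$ and is attained by Algorithm 1.
2. Every $r\in\mathcal A$ satisfies $r+(C/M)\mathbf 1\in\mathcal R_M$ for all large $M$, with $C$ as in Lemma 9. Hence $\mathcal A$ and $\bigcup_M\mathcal R_M$ have the same closure.
3. If some stabilizing controller has $R_j<0$ for all $j\ge2$, then $J_M\downarrow J^*$. If also $g_1(z)\ge\kappa\|z\|-C$ for some $\kappa>0$, then $0\le J_M-J^*\le C/M$ for all large $M$.

*Proof.* Parts 1 and 2 are Lemmas 7 and 9. Part 1 gives $J_M\ge J^*$.

Under strict feasibility, part 2 provides a point $r'\in\mathcal R_{M_1}$, for some $M_1$, with $r'_j\le-\sigma<0$ for $j\ge2$. Let $r\in\mathcal A$ satisfy $r_j\le0$ for $j\ge2$. For large $M$, take the convex combination of $r+(C/M)\mathbf 1$ and $r'$ with weight $C/(\sigma M)$ on $r'$. It lies in $\mathcal R_M$, satisfies the constraints, and has cost at most $r_1+O(1/M)$. Thus $J_M\downarrow J^*$.

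Under the growth condition, nearly optimal controllers have a common bound on $R_0$. The constant is then uniform over them. ∎

Lemma 9 uses only the nominal plant and the plants (8), which are time-invariant. The closure of $\mathcal A$ is therefore unchanged if only time-invariant plants are allowed. When $\varepsilon_1=0$, the plants (8) are linear systems with i.i.d. additive disturbances. The theorem then also solves the problem in which one unknown disturbance distribution is fixed for all time.

When $\varepsilon_1>0$, optimality refers to the ambiguity set. We do not claim it for the smaller class of linear systems satisfying (1). For those systems the guarantees do hold, and they hold along a single run.

**Corollary 11.** Suppose that the true system satisfies (1) and $\mathbb E\|\xi_k\|^2<\infty$. Run Algorithm 1 for $r\in\mathcal R_M$ with $r_j\le0$ for $j\ge2$. Almost surely, for all $j\ge2$ and $s>0$,

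$$
\limsup_K\frac1K\sum_{k<K}g_1(z_k)\le r_1,\qquad 
\limsup_K\frac{\#\{k<K:g_j(z_k)>s\}}K\le\beta_j .
$$

*Proof.* Given $\mathcal F_k$, the variable $Y_k$ is a 1-Lipschitz function of $\xi_k$. Its conditional variance is therefore bounded, and $\Xi_K/K\to0$ almost surely.

Inequality (7) with $j=0$ gives $\sum_{k<K}\|z_k\|=O(K)$. Then (6) gives $\|q_K\|_2=O(K^{3/4})$. Applying (7) again yields $\limsup_K\frac1K\sum_{k<K}f_j(z_k)\le r_j$ for every $j$.

The case $j=1$ is the cost bound. For $j\ge2$, the limiting average of $(g_j+t_j)_+$ is at most $\beta_jt_j$, so $t_j\ge0$. Markov's inequality bounds the stated frequency by $\beta_jt_j/(t_j+s)$. ∎

It remains to decide when any stabilizing controller exists. Define the impulse gains

$$
G_M=\max_{\|d\|=1}\ \min_{\zeta\in\mathcal Z_M(d)}|\zeta|,\qquad G=\inf_MG_M .
$$

A *linear response* is a sequence of matrices $\Theta=(\Theta_s)_{s<M}$ with $\Theta d\in\mathcal Z_M(d)$ for every $d$. Put

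$$
\hat G_M^2=\inf\Big\{\lambda_{\max}\Big(\sum_s\Theta_s^\top\Theta_s/p_s\Big):\ \Theta\text{ a linear response},\ p_s>0,\ \sum_sp_s=1\Big\}.
$$

By a Schur complement, this is a semidefinite program of size polynomial in $n$, $m$ and $M$.

**Theorem 12.** Under Assumption 1:

1. A stabilizing controller exists if and only if $\varepsilon_1G<1$.
2. If both norms are Euclidean, then
$$G_M\le\hat G_M\le2\sqrt{\log(2M)}\;G_M .$$
If moreover $\varepsilon_1\hat G_M<1$, a linear controller is stabilizing.

*Proof.* *Part 1.* A stabilizing controller has finite $R_j$, so some $\mathcal R_M$ is nonempty by Lemma 9. Lemma 5 then gives $\varepsilon_1G_M\le\varepsilon_1\Gamma<1$.

Conversely, suppose that $\varepsilon_1G_M<1$. The feedback $u=Fx$ gives a table satisfying (3a). Scale the minimizing responses by $\tau_d=\bar\varepsilon/(1-\varepsilon_1G_M)$. They satisfy (3b), and (3c) holds for a large enough $r$. Lemma 7 applies.

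*Part 2.* For feasible $(\Theta,p)$, Cauchy–Schwarz gives

$$
|\Theta d|^2\le\sum_s\|\Theta_sd\|_2^2/p_s .
$$

Hence $G_M\le\hat G_M$. If $\varepsilon_1\hat G_M<1$, take a nearly optimal $\Theta$ and apply $u_k=\sum_s\Theta_s^uw_{k-1-s}$, with $w_{-1}=x_0$ and earlier terms zero. Lemma 6, with $\bar z_k=0$ and $d_k=w_k$, shows that this controller is stabilizing.

For the upper bound, write $\lambda_{\max}(S)=\max\operatorname{tr}(SX)$ over $X\succeq0$ with unit trace. The objective is convex in $(\Theta,p)$ and linear in $X$. Sion's minimax theorem, followed by minimization over $p$, gives

$$
\hat G_M=\sup_X\mu(X),\qquad \mu(X)=\min_\Theta\sum_s\|\Theta_sX^{1/2}\|_F .
$$

Since $\mu^2$ is concave and nonnegative, it suffices to consider $X\succ0$.

The matrices $Z=\Theta X^{1/2}$ form an affine space. Its direction space consists of the matrices whose columns lie in $\mathcal Z_M(0)$. By duality for the distance to a subspace, there is $Y=(Y_s)$ such that:

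- $\max_s\|Y_s\|_F\le1$;
- every column of $Y$ is orthogonal to $\mathcal Z_M(0)$;
- $\langle Y,Z\rangle=\mu(X)$ for every $Z$ in the affine space.

Let $v$ be a standard Gaussian vector. By orthogonality, $\langle Yv,Zv\rangle$ is unchanged when $Zv$ is replaced by an optimal response to $X^{1/2}v$. Therefore

$$
\mu(X)=\mathbb E\langle Yv,Zv\rangle\le G_M\,\mathbb E\Big[\|X^{1/2}v\|_2\max_s\|Y_sv\|_2\Big]\le G_M\Big(\mathbb E\max_s\|Y_sv\|_2^2\Big)^{1/2}.
$$

Each $\|Y_sv\|_2^2$ is a combination of $\chi^2_1$ variables with nonnegative weights summing to at most one. Hence $\mathbb E\exp(\|Y_sv\|_2^2/4)\le\sqrt2$. Jensen's inequality then gives $\mathbb E\max_s\|Y_sv\|_2^2\le4\log(\sqrt2M)$. ∎

The margin $1/G$ depends on neither the residuals nor $\varepsilon_2$. At or beyond it, no horizon, terminal cost or adaptation rule stabilizes the whole ambiguity set. For $\hat L=[a\ \ 1]$ and 1-norms, every response to $d=1$ has $|\zeta|\ge1+|u_0|+|a+u_0|\ge1+|a|$. The input $u_0=-a$ attains this, so the margin is $1/(1+|a|)$.

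## IV. Example

The following example, solved by hand, shows that the usual controller classes cannot replace Algorithm 1.

Take $n=m=1$, $\hat L=0$, $\varepsilon_1=0$, $\varepsilon_2=\epsilon\in(0,1/2]$ and $N\ge2$. One residual equals $1$ and the others equal $0$. The state can be read as a demand and the input as a supply. For $\beta_2=\beta\in(0,1)$, let

$$
g_1(x,u)=|u|,\qquad g_2(x,u)=\max\{0,-x,x-u\}-\epsilon/\beta .
$$

**The optimum.** With $M=1$, choose $\bar z(i)=(\hat\xi^i,\hat\xi^i)$, $\tau_d=\epsilon$ and $\zeta^d=(\epsilon d,0)$ for $d=\pm1$. This satisfies (3) with $r_1=1/N$ and $r_2=0$.

Conversely, consider any stabilizing controller with $R_2\le0$. Apply Lemma 8 with $d=-1$. By (9), $\phi_2(\zeta_0^K)\ge\epsilon/\beta-o(1)$. Since CVaR dominates the mean, (10) forces

$$
\int(x-u)_+\,d\nu_K^\circ\to0. \tag{13}
$$

The nominal cost is then at least $1/N$ in the limit. Hence $J^*=1/N$.

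**Static feedback.** If $u=\kappa(x)$, then (13) requires $\kappa(1)\ge1$. Consider the plant that outputs $1$ with probability $1/N+\epsilon$ and $0$ otherwise. It lies in the ambiguity set, so $R_1\ge1/N+\epsilon$.

**Affine controllers.** Let $u_k=u^0+\sum_{s\le k}\kappa_sx_{k-s}$ with $\sum_s|\kappa_s|<\infty$, and let $\mu$ be the limiting nominal mean of $u_k$. Conditioning on $x_k=1$ in (13) gives $\mu+\kappa_0(1-1/N)\ge1$. In Lemma 8 we have $(\zeta_0^K)^u\to\kappa_0\epsilon d$, so (10) gives

$$
R_1\ge|\mu|+\epsilon|\kappa_0|\ge\epsilon .
$$

Both classes therefore lose a factor of at least $N\epsilon$. The optimal controller avoids this loss through its prices. When demand occurs more often than the data predict, the plant has already spent part of its transport budget. The controller can then leave the excess unserved without breaking the constraint.

## V. Conclusions

For state feedback, a controllable nominal model and convex piecewise affine criteria, we characterized the long-run cost and CVaR guarantees achievable under the decision-dependent 1-Wasserstein ambiguity of [1]. They are given, up to closure, by convex programs, and one controller architecture attains every feasible point. The same analysis gives the exact stability margin and, for Euclidean norms, a semidefinite approximation of it.

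Three questions remain open: an exact treatment of constraints at each individual time, output feedback, and ambiguity sets with bounded support. For bounded support our controller remains valid, but the lower bound does not apply.
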